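# Exact Convergence Rate of the Asynchronous Distributed ECME Algorithm for Matrix Variate Skew-t Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the local rate of convergence of ADECME, the asynchronous distributed algorithm of Liu, Srivastava and Bandyopadhyay (2025) for regression with matrix-variate skew-t responses. Their upper bound needs more than four degrees of freedom and a balanced design, and it contains an unspecified matrix. We prove matching upper and lower bounds for a large number $N$ of subjects. They hold for irregular designs, every reporting schedule and, when the response is skewed, every number $\nu>0$ of degrees of freedom. The speed of convergence has a transition at $\nu=2$: it tends to a positive constant for $\nu>2$, has order $1/\log N$ at $\nu=2$, and has order $N^{1-2/\nu}$ for $\nu<2$, with an explicit limit law. No schedule avoids this slowdown. We remove it by changing two steps on the manager. The resulting algorithm needs no additional communication round, and its speed stays bounded away from zero as $N$ grows, for every $\nu>0$.

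**Keywords:** Asynchronous computation, EM-type algorithm, Missing information, Parameter expansion, Stable law

## 1 Introduction

Longitudinal health records yield one response matrix per subject, often with skewed, heavy-tailed entries and irregularly spaced rows. Liu, Srivastava and Bandyopadhyay (2025), henceforth LSB, model such data by REGMVST, a regression built on the matrix-variate skew-t distribution of Gallaugher and McNicholas (2017). They fit it by ADECME, in which a manager updates the parameters as soon as a fraction $\gamma$ of the workers has finished the E step. Their main result on its speed, Proposition 3, bounds the rate of convergence by

$$
\lambda_{\max}\big[I-S\{I+(1-\gamma)I_c^{-1}\Delta\}^{-1}\big],\qquad S=I_c^{-1}I_o, \tag{1}
$$

where $I_c$ and $I_o$ are the complete and observed data information matrices.

However, (1) leaves the rate undetermined. The matrix $\Delta$ is postulated as a positive definite difference between the Hessians of $Q(\cdot\mid\vartheta)$ and $Q(\cdot\mid\vartheta')$, a condition that cannot hold at $\vartheta'=\vartheta$. The derivation treats the update as an exact M step, whereas ADECME updates each parameter block from lagged values of the others. The result also requires a common row covariance and $\nu>4$, although the application in LSB has irregular visits and $\hat\nu=1.07$.

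We analyze the lagged updates directly, for large samples from the model. Our contributions are the following.

1. We replace (1) by **matching upper and lower bounds** on the iterates, valid for all schedules simultaneously (Theorem 1). When every worker reports with probability $\gamma$, the rate is $1-\gamma s_N\{1+o(1)\}$ for an explicit speed $s_N$ (Corollary 2).
2. We find the **exact order and limit law of $s_N$** (Theorem 3). The threshold is $\nu=2$ rather than $\nu=4$. At $\nu=1$, the number of iterations per digit of accuracy grows linearly in $N$.
3. We introduce **anchored ADECME**, whose speed is bounded below independently of $N$ for every $\nu>0$ (Theorem 4).

The description of EM rates through missing information is due to Dempster et al. (1977) and was extended to ECM by Meng (1994). Partial E steps originate with Neal and Hinton (1998). Srivastava et al. (2019) study the rate of distributed EM along a subsequence in which the same workers report. Karimi et al. (2019) and Fort et al. (2021) bound the cost of reaching approximate stationarity with incremental EM. These results do not determine how the speed depends on the tails of the data. Dwivedi et al. (2020) exhibit a slowdown of EM with the sample size caused by singular Fisher information, whereas the cause here is infinite complete data information.

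We borrow several ideas. Contraction over rounds and the analysis of asynchronous averaging are classical (Bertsekas and Tsitsiklis, 1989), and delay-free rates per round appear in Mishchenko et al. (2018). Freeing the scale of the mixing variable accelerates EM for the symmetric $t$ distribution (Kent et al., 1994; Meng and van Dyk, 1997; Liu et al., 1998). The same redundant scale is familiar in generalized hyperbolic models (McNeil et al., 2005). What is new in our algorithm is the proof that fixing this scale through the skewness gains a factor that diverges with $N$, and that the gain survives asynchrony.

Section 2 sets out the model. Section 3 gives the algorithms and the convergence results, Section 4 compares them with the numerical findings of LSB, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Statistical Model

### 2.1 Regression Model

Subject $i=1,\dots,N$ has response $Y_i\in\mathbb R^{n_i\times p}$ and covariates $X_i\in\mathbb R^{n_i\times q}$. Consider

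$$
Y_i=X_i\beta+W_i\mathbf 1a^\top+\sqrt{W_i}\,V_i,\qquad V_i\sim \mathrm{MVN}(0,\Sigma_i,\Psi),\qquad W_i\sim\text{Inverse-Gamma}(\nu/2,\chi/2), \tag{2}
$$

where $a\in\mathbb R^p$ is the skewness and $W_i$ is independent of $V_i$ and the design. REGMVST is the case $\chi=\nu$. The row matrix $\Sigma_i$ has the damped exponential correlation (DEC) structure, with entry $\rho_1^{|u-u'|^{\rho_2}}$ for visits at times $u$ and $u'$. ADECME selects $\rho=(\rho_1,\rho_2)$ from a finite grid. We write $\Omega=\Psi^{-1}$ and $c_i=\mathbf 1^\top\Sigma_i^{-1}\mathbf 1\ge1$.

### 2.2 The Expanded Model

Leaving $\chi$ free gives the parameter $\phi=(\eta,a)$, where $\eta=(\beta,\Omega,\nu,\chi)$. We use $\vartheta$ for a value of $\phi$ with $\chi=\nu$. Rescaling $W_i$ shows that the likelihood of each subject is invariant under

$$
g_\lambda\phi=(\beta,\lambda\Omega,\nu,\lambda\chi,a/\lambda),\qquad\lambda>0 .
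$$

The tangent to this orbit is $v(\phi)=(0,\Omega,0,\chi,-a)$. The redundancy can be removed by imposing $\chi=\nu$, or by fixing $h^\top a$ at a nonzero value for some $h\in\mathbb R^p$. The corresponding tangent spaces are

$$
L=\{x:x_\chi=x_\nu\},\qquad L_h=\{x:h^\top x_a=0\}.
$$

## 3 Maximum Likelihood Estimation

### 3.1 ADECME Algorithm

Worker $j=1,\dots,k$ holds the subjects in a set $\mathcal S_j$. A *schedule* is any sequence of nonempty sets $\mathcal R_t\subseteq\{1,\dots,k\}$ with $\mathcal R_0=\{1,\dots,k\}$. As in Proposition 1 of LSB, the workers in $\mathcal R_t$ return statistics computed at $\vartheta^{(t)}$. The manager's copy for worker $j$ therefore dates from iteration $\tau_j(t)=\max\{t'\le t:j\in\mathcal R_{t'}\}$.

Let $\bar w_i$, $b_i$ and $l_i$ be the conditional means of $W_i$, $1/W_i$ and $\log W_i$ given the data. Put $E_i=Y_i-X_i\beta$ and $A_i=\mathbf 1a^\top$. For $i\in\mathcal S_j$, evaluate all five quantities at $\vartheta^{(\tau_j(t))}$. The next iterate in Algorithm 3 of LSB is

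$$
\begin{aligned}
\beta^+&=\Big(\sum_i b_iX_i^\top\Sigma_i^{-1}X_i\Big)^{-1}\sum_iX_i^\top\Sigma_i^{-1}(b_iY_i-A_i),\qquad
a^+=\frac{\sum_iE_i^\top\Sigma_i^{-1}\mathbf 1}{\sum_ic_i\bar w_i},\\
\Psi^+&=\frac{\sum_i\big(b_iE_i^\top\Sigma_i^{-1}E_i-A_i^\top\Sigma_i^{-1}E_i-E_i^\top\Sigma_i^{-1}A_i+\bar w_iA_i^\top\Sigma_i^{-1}A_i\big)}{\sum_in_i},
\end{aligned} \tag{3}
$$

together with the root $\nu^+$ of $\log(\nu/2)+1-\psi(\nu/2)=\bar b+\bar l$. Here $\psi$ is the digamma function, and $\bar b,\bar l$ are averages over subjects. (LSB print an earlier iteration index on $\bar w_i$ in $\Psi^+$; we read it as in their ECME update.) Each of $\rho_1,\rho_2$ maximizes the sum of the stored log likelihoods over its grid.

### 3.2 Anchored ADECME Algorithm

Fix $h\in\mathbb R^p$, for example a coordinate vector that selects a skewed response. The anchored algorithm starts from $\phi^{(0)}=\vartheta^{(0)}$ and runs in the expanded model. Workers compute the same statistics under (2), keeping the sums of $b_i$ and $l_i$ separate. The manager changes two steps.

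1. It solves $\log(\nu/2)-\psi(\nu/2)=\log\bar b+\bar l$ for $\nu^+$ and sets $\chi^+=\nu^+/\bar b$.
2. It replaces $a^+$ in (3) by
$$a^++\Psi^+h\,\frac{h^\top(a^{(0)}-a^+)}{h^\top\Psi^+h},$$
so that $h^\top a$ never changes.

The reported estimate is $\vartheta^{(t)}=g_\lambda\phi^{(t)}$ with $\lambda=\nu^{(t)}/\chi^{(t)}$. The workers continue from $\phi^{(t)}$.

### 3.3 Convergence Assessment

We work under three assumptions.

- **C1.** The designs (covariates and visit times) are i.i.d. The quantities $n_i$, $\|X_i\|$ and $\|\Sigma_i^{-1}\|$ are bounded, the last at every grid point, and $\mathbb E(X_i^\top\Sigma_i^{-1}X_i)$ is positive definite.
- **C2.** The subjects are independent draws from REGMVST with parameter $\phi_0=\vartheta_0$ and grid point $\rho_0$. Replacing $\rho_0$ by another grid point changes the law of the data. If $\nu_0\le2$, then $a_0\ne0$.
- **C3.** The number $k$ is fixed, the split does not depend on the data, and $|\mathcal S_j|/N\to\omega_j>0$.

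A convergent run eventually stays at one grid point, so we consider runs started at $\rho_0$. Appendix B shows that the grid search stays there near the estimate.

Let $\ell$ be the observed log likelihood. Write $H=-\nabla^2\ell$ for the observed information and $H^c$ for the conditional expectation of the complete data information. Let $D$ be the block diagonal part of $H^c$ for the blocks $\beta$, $\Omega$, $(\nu,\chi)$ and $a$. At the estimate $\hat\vartheta$, define the *speed*

$$
s_N=\min_{0\ne x\in L}\frac{x^\top Hx}{x^\top Dx}.
$$

The schedule enters through a scalar recursion. Put

$$
B_N=\sum_{i=1}^Nc_iW_i,\qquad \pi_j=\frac1{B_N}\sum_{i\in\mathcal S_j}c_iW_i,
$$

$$
\xi_0(\sigma)=1,\qquad \xi_{t+1}(\sigma)=(1-\sigma)\sum_{j=1}^k\pi_j\,\xi_{\tau_j(t)}(\sigma). \tag{4}
$$

**Theorem 1 (rate of convergence).** *Under C1–C3 there is a consistent sequence $\hat\vartheta$ of strict local maximizers of the REGMVST likelihood with the following property. For every sufficiently small $\epsilon>0$, with probability tending to one, there are a neighborhood $\mathcal U$ of $\hat\vartheta$, a nonempty open cone $\mathcal C$ with vertex $\hat\vartheta$, and a constant $C$ such that, for every schedule and every $t$, ADECME satisfies*

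$$
\begin{aligned}
\|\vartheta^{(t)}-\hat\vartheta\|&\le C\,\xi_t\big((1-\epsilon)s_N\big)\,\|\vartheta^{(0)}-\hat\vartheta\| &&\text{if }\vartheta^{(0)}\in\mathcal U,\\
\|\vartheta^{(t)}-\hat\vartheta\|&\ge C^{-1}\xi_t\big((1+\epsilon)s_N\big)\,\|\vartheta^{(0)}-\hat\vartheta\| &&\text{if }\vartheta^{(0)}\in\mathcal U\cap\mathcal C.
\end{aligned}
$$

*Here $\mathcal U$, $\mathcal C$ and $C$ may depend on the data and on $\epsilon$, but not on the schedule. The upper bound also holds, with a constant depending on the run, for any run that converges to $(\hat\vartheta,\rho_0)$ and in which every worker reports infinitely often.*

The theorem needs no bound on the delays and no occasional full synchronization. To make it explicit, divide the run into *rounds*. Set $t_0=0$, and let $t_{m+1}\le\infty$ be the first $t$ with $\min_j\tau_j(t)>t_m$. Let $e(t)=\#\{m:t_m<t\}$. Call a random schedule *$\gamma$-regular* if, at each $t\ge1$, each worker reports with conditional probability $\gamma$ given the data and the past.

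**Corollary 2.** *For every schedule and $0<\sigma<1$,*

$$(1-\sigma)^t\le\xi_t(\sigma)\le(1-\sigma)^{e(t)}.$$

*For a $\gamma$-regular schedule, $\mathbb E\,\xi_t(\sigma)=(1-\sigma)(1-\gamma\sigma)^{t-1}$, with the expectation taken over the schedule. Hence, for starts $\vartheta^{(0)}\neq\hat\vartheta$ in $\mathcal U\cap\mathcal C$, every limit point of $(\mathbb E\|\vartheta^{(t)}-\hat\vartheta\|)^{1/t}$ lies in*

$$
\big[\,1-(1+\epsilon)\gamma s_N,\ \ 1-(1-\epsilon)\gamma s_N\,\big].
$$

At any fixed $N$, the mean of the linearized algorithm under a $\gamma$-regular schedule has matrix rate exactly $I-\gamma D^{-1}H$, with both matrices restricted to $L$ (Appendix D.1). Expression (1) takes this form if one puts $\Delta=I_c/\gamma$ and replaces $I_c$ by its block diagonal part.

The next result describes $s_N$. Let $\mathcal I$ be the Fisher information of one subject in the expanded model at $\phi_0$, and let $\mathcal D$ be the expected contribution of one subject to $D(\phi_0)$. Both are finite when $\nu_0>2$. Their $\eta$-blocks $\mathcal I_\eta$ and $\mathcal D_\eta$ are finite for every $\nu_0$.

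**Theorem 3 (speed of convergence).** *Assume C1–C3.*

*(a) If $\nu_0>2$, then $s_N\to s_*=\min_{0\ne x\in L}x^\top\mathcal Ix/x^\top\mathcal Dx\in(0,1)$ in probability.*

*(b) If $\nu_0\le2$, then, with $d=\nabla_\eta(\chi-\nu)$,*

$$
s_N=\{1+o_P(1)\}\frac{\iota N}{B_N},\qquad \iota=\frac{\nu_0^2}{(a_0^\top\Omega_0a_0)\,(d^\top\mathcal I_\eta^{-1}d)}\in(0,\infty).
$$

*At $\nu_0=2$, it follows that $s_N\log N\to\iota/\mathbb Ec_1$ in probability. For $\alpha=\nu_0/2<1$,*

$$
N^{2/\nu_0-1}s_N\ \Longrightarrow\ \frac{\iota}{\alpha S_\alpha}\left\{\frac{\Gamma(1+\alpha)}{\Gamma(1-\alpha)\,\mathbb E(c_1^\alpha)}\right\}^{1/\alpha},
$$

*where $S_\alpha$ is positive stable with $\mathbb Ee^{-\lambda S_\alpha}=e^{-\lambda^\alpha}$. Part (b) also holds with $H^c$ in place of $D$, that is, for the speed of ordinary EM.*

The mechanism is as follows. When $W_i$ is large, $Y_i\approx W_i\mathbf 1a^\top$. Such a subject reveals the direction of $a$, but it reveals the length of $a$ only if $W_i$ is known. The complete data information about that length thus has order $B_N$, while the observed information has order $N$. The two orders separate exactly when $\mathbb EW_i=\infty$.

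The proof also shows that the direction of $a$ is estimated with error $O_P(N^{-1/\nu_0})$ when $\nu_0<2$. See Sarantsev (2026) for related fast rates under infinite Fisher information.

Anchoring transfers the length of $a$ to $\chi$, whose complete data information is finite.

**Theorem 4 (anchored ADECME).** *Assume C1–C3 and $h^\top a_0\ne0$. Define the constant*

$$
s_h=\begin{cases}\displaystyle\min_{0\ne x\in L_h}\frac{x^\top\mathcal Ix}{x^\top\mathcal Dx},&\nu_0>2,\\[3mm]
\displaystyle\min\left\{\lambda_{\min}(\mathcal D_\eta^{-1}\mathcal I_\eta),\ \frac{(h^\top a_0)^2}{(h^\top\Psi_0h)(a_0^\top\Omega_0a_0)}\right\},&\nu_0\le2.\end{cases}
$$

*Then $s_h>0$. For every $\epsilon\in(0,1)$, with probability tending to one, there are a neighborhood of $\hat\vartheta$ and a constant $C$ such that, for every start in the neighborhood and every schedule, anchored ADECME satisfies*

$$
\|\vartheta^{(t)}-\hat\vartheta\|\le C\{1-(1-\epsilon)s_h\}^{e(t)}\|\vartheta^{(0)}-\hat\vartheta\|.
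$$

*For a $\gamma$-regular schedule, $\mathbb E\|\vartheta^{(t)}-\hat\vartheta\|\le C\{1-(1-\epsilon)\gamma s_h\}^{t}\|\vartheta^{(0)}-\hat\vartheta\|$.*

Under a $\gamma$-regular schedule, anchoring therefore divides the asymptotic number of iterations per digit by a factor of order at least $N^{2/\nu_0-1}$ when $\nu_0<2$, and at least $\log N$ when $\nu_0=2$.

## 4 Comparison with Published Numerical Results

We report no new simulations. For $\nu_0>2$ and $\gamma$-regular schedules, Corollary 2 and Theorem 3 suggest that $\gamma$ times the iteration count should be nearly constant in both $\gamma$ and $N$. The products below are computed from the mean counts in Tables 1 and 4 of LSB, where $\nu_0=5$.

| $N$ | $\gamma=0.625$ | $\gamma=0.750$ | $\gamma=0.875$ |
|---|---|---|---|
| 250 | 158 | 155 | 151 |
| 25,000 | 146 | 147 | 140 |
| 100,000 | 158 | 157 | 145 |

Within each row the raw counts differ by more than 45%, while the products differ by less than 10%.

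The periodontal estimate $\hat\nu=1.07$ lies in the slow regime, so Theorem 3(b) concerns data drawn from a model like the fitted one, as in a parametric bootstrap. It does not predict the iteration count on the clinical measurements themselves, which are bounded and cannot have the tails of the model.

## 5 Conclusion

The local rate of ADECME is determined by one speed $s_N$ and the scalar recursion (4). For skewed responses, the speed stays positive in large samples exactly when $\nu>2$. Anchoring the skewness makes it stay positive for every $\nu$.

Our bounds are local and asymptotic in $N$, and they assume a correctly specified model with a bounded design. Open problems include the size of the basin of attraction, a number of workers that grows with $N$, and the symmetric case $a_0=0$ with $\nu_0\le2$.

## Appendix A. Conditional Moments of the Mixing Variable

Let $\mathcal B$ be a small closed ball around $\phi_0$, chosen so that $a\ne0$ on it if $a_0\neq0$, and $\nu>2$ on it if $\nu_0>2$. Define

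$$
\Lambda=\mathrm{diag}(\sqrt N\,I_\eta,\sqrt{B_N}\,I_a),\qquad \mathcal N_K=\{\phi:\|\Lambda(\phi-\phi_0)\|\le K\}.
$$

Almost surely $\mathcal N_K$ shrinks to $\phi_0$, so we may assume $\mathcal N_K\subseteq\mathcal B$. In Appendices A and B, $C$ denotes nonrandom constants that may depend on $K$.

Drop the subject index and put $\langle E,E'\rangle=\mathrm{tr}(\Omega E^\top\Sigma^{-1}E')$ and

$$
\varrho=\langle A,A\rangle=c\,a^\top\Omega a,\qquad\delta=\chi+\langle E,E\rangle,\qquad\mu=(\nu+np)/2.
$$

Up to a constant, the log density of $(Y,\log W)$ is

$$
\ell^c=\tfrac n2\log|\Omega|+\tfrac\nu2\log\tfrac\chi2-\log\Gamma(\tfrac\nu2)-U(\log W),
$$

where, with $R=e^{-z/2}E-e^{z/2}A$,

$$
U(z)=\mu z+\tfrac12(\delta e^{-z}+\varrho e^z)-\langle E,A\rangle=\mu z+\tfrac12\chi e^{-z}+\tfrac12\langle R,R\rangle .
$$

Write $\mathbb E_\phi$ for expectation given the data, under which $\log W$ has density proportional to $e^{-U}$. The observed score is $\mathbb E_\phi\nabla\ell^c$. By the identity of Louis (1982), the subject's contributions to the information matrices are

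$$H^c=-\mathbb E_\phi\nabla^2\ell^c,\qquad H=H^c-\mathrm{cov}_\phi(\nabla\ell^c).$$

In particular,

$$
H^c_{aa}=c\bar w\,\Omega,\qquad H_{aa}=c\bar w\,\Omega-c^2\,\mathrm{var}_\phi(W)\,\Omega aa^\top\Omega. \tag{5}
$$

All these functions are smooth where $a\ne0$. If $a_0=0$, then $\mu>3/2$ on $\mathcal B$, and $\|\nabla_a^re^{-\varrho w/2}\|\le Cw^{r/2}$ for $r=1,2$. Dominated convergence then shows that $\ell$ is $C^2$ and that $\bar w,b,l$ are $C^1$ on $\mathcal B$. At $a=0$, second moments of $W$ multiplied by $\varrho$ or $aa^\top$ are read as zero.

Define

$$
G_i=1+\|V_i\|^2+W_i^{-1}+|\log W_i|,\qquad w_i^*=\sup_{\phi\in\mathcal B}\{\bar w_i+\varrho_i\,\mathrm{var}_\phi(W_i)\}.
$$

Every moment of $G_i$ is finite.

**Lemma 5.**

*(a) On $\mathcal N_K$, the $\eta\eta$, $\eta a$ and $aa$ blocks of subject $i$'s contributions to $H$ and $H^c$ have norms at most $CG_i^2$, $CG_i^2\sqrt{w_i^*}$ and $Cw_i^*$, respectively.*

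*(b) If $a_0\ne0$, then both $\bar w$ and $\varrho\,\mathrm{var}_\phi(W)$ equal $\sqrt{\delta/\varrho}+O(1)$, uniformly over $\mathcal B$ and the data.*

*(c) If $\nu_0>2$, then $\mathbb Ew_i^*<\infty$.*

*Proof.* (a) The function $U$ is convex. Let $U^*=U(z^*)$ be its minimum. Then $U(z^*+y/2)-U^*\le\{U(z^*+y)-U^*\}/2$, and integration over $y$ gives

$$
\mathbb E_\phi\,e^{(U-U^*)/2}\le2. \tag{6}
$$

The function $\mathcal G(z)=1+\|R\|^2+e^{-z}+|z|$ satisfies $C^{-1}\mathcal G-C\le U\le C\mathcal G$. At the true latent value $z=\log W_i$,

$$
R=V_i-W_i^{-1/2}X_i(\beta-\beta_0)-W_i^{1/2}\mathbf 1(a-a_0)^\top .
$$

On $\mathcal N_K$ we have $W_i\|a-a_0\|^2\le B_N\|a-a_0\|^2\le K^2$. Hence $U^*\le U(\log W_i)\le CG_i$, and (6) gives $\mathbb E_\phi\mathcal G^4\le CG_i^4$.

The first and second $\eta$-derivatives of $\ell^c$ are bounded by $C\mathcal G$. Its $a$-gradient and its mixed second derivatives are bounded by $C\sqrt W\mathcal G$. The Cauchy–Schwarz inequality gives the first two bounds, and (5) gives the third.

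(b) Here $\varrho$ and $y=\sqrt{\varrho\delta}$ are bounded away from zero, and $\mu$ is bounded. The moments of the generalized inverse Gaussian law and the large-argument expansion of the Bessel function give, for $r=1,2$,

$$
\mathbb E_\phi W^r=\Big(\frac\delta\varrho\Big)^{r/2}\frac{K_{\mu-r}(y)}{K_\mu(y)}=\Big(\frac\delta\varrho\Big)^{r/2}\Big\{1+\frac{r^2-2r\mu}{2y}+O(y^{-2})\Big\}.
$$

Thus $\mathrm{var}_\phi(W)=(\delta/\varrho)\{y^{-1}+O(y^{-2})\}$, and both claims follow.

(c) If $a_0\ne0$, part (b) gives $w_i^*\le C(1+\|Y_i\|)$. If $a_0=0$, integration by parts gives $\varrho\,\mathbb E_\phi W^2+2(\mu-1)\bar w=\delta$, so $w_i^*\le C(1+\|Y_i\|^2)$. In each case the bound is integrable because $\mathbb EW_i<\infty$. ∎

## Appendix B. Limits of the Complete and Observed Data Information Matrices

**Lemma 6.**

*(a) If $a_0\ne0$, then $0\prec\mathcal I_\eta\preceq\mathcal D_\eta$.*

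*(b) Let $\nu_0>2$, and let $L'$ be $L$, or $L_h$ with $h^\top a_0\ne0$. The smallest eigenvalue $s'$ of $\mathcal I$ relative to $\mathcal D$ on $L'$ lies in $(0,1)$, and all these eigenvalues lie in $[s',2-s')$.*

*Proof.* Up to a term free of $(Y,W)$, the complete data score at $\phi_0$ in direction $x$ is

$$
\mathbf 1^\top\Sigma^{-1}E(x_\Omega a_0+\Omega_0x_a)-\tfrac12\big(\dot\delta/W+\dot\varrho W+x_\nu\log W\big), \tag{7}
$$

where $\dot\delta=x_\chi+\mathrm{tr}(x_\Omega E^\top\Sigma^{-1}E)-2\langle E,Xx_\beta\rangle$, and $\dot\varrho$ does not depend on $E$.

We first show that the observed score vanishes almost surely only for multiples of $v(\phi_0)$. If it vanishes almost surely, then by continuity it vanishes for all $E$, for almost every design. The means $\bar w,b,l$ depend on $E$ only through $\delta$, which is even in $E$. The odd part of the observed score therefore gives

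$$
\mathbf 1^\top\Sigma^{-1}E(x_\Omega a_0+\Omega_0x_a)+b(\delta)\langle E,Xx_\beta\rangle=0 .
$$

Increasing $\delta$ tilts the law of $1/W$ exponentially, so $b(\delta)$ decreases strictly to zero. Rescaling $E$ shows that both linear forms vanish. By C1, $x_\beta=0$ and $x_\Omega a_0+\Omega_0x_a=0$.

The even part shows that $\mathrm{tr}(x_\Omega E^\top\Sigma^{-1}E)$ is a function of $\langle E,E\rangle$. Hence $x_\Omega$ is a multiple of $\Omega_0$. After subtracting a multiple of $v(\phi_0)$, we have $x_\Omega=0$ and $x_a=0$, and $x_\chi b(\delta)+x_\nu l(\delta)$ is constant. Since $l\ge-\log b\to\infty$ as $\delta\to\infty$, we get $x_\nu=0$ and then $x_\chi=0$.

Let $\mathcal I^c$ be the complete data Fisher information. Because $\mathbb E(V\mid W)=0$, it differs from $\mathcal D$ only in the $(\beta,a)$ block. Also, $\mathcal I^c-\mathcal I$ is the expected conditional covariance of the complete data score. The $\eta$-blocks of these statements hold for every $\nu_0$. When $a_0\neq0$, the vector $v(\phi_0)$ has a nonzero $a$-component, which proves (a).

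For (b), we have $s'>0$ because $v(\phi_0)\notin L'$. If (7) has zero conditional variance almost surely, then $\dot\delta\equiv0$ and $x_\nu=0$, so $x_\eta=0$. Thus

$$x^\top\mathcal Ix<x^\top\mathcal I^cx\qquad\text{whenever }x_\eta\ne0.$$

Taking $x_a=0$ gives $s'<1$. Now let $x'=(x_\eta,-x_a)$, which also lies in $L'$. Then

$$
x^\top\mathcal I^cx=2x^\top\mathcal Dx-x'^\top\mathcal I^cx'\le2x^\top\mathcal Dx-x'^\top\mathcal Ix'\le(2-s')\,x^\top\mathcal Dx .
$$

This proves the strict upper bound when $x_\eta\ne0$. When $x_\eta=0$, we have $x^\top\mathcal Ix\le x^\top\mathcal Dx$. ∎

We next record the growth of $B_N$. With $\alpha=\nu_0/2$, boundedness of $c_1$ gives

$$
\mathbb P(c_1W_1>w)\sim \frac{\alpha^\alpha\,\mathbb E(c_1^\alpha)}{\Gamma(1+\alpha)}\,w^{-\alpha}.
$$

The classical limit theorems for sums of positive variables (Feller, 1971, Chapters VII and XIII) yield

$$
\begin{aligned}
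B_N/N&\to\mathbb E(c_1W_1)\ \text{ in probability}&&(\alpha>1),\\
B_N/(N\log N)&\to\mathbb Ec_1\ \text{ in probability}&&(\alpha=1),\\
B_N/N^{1/\alpha}&\Longrightarrow\alpha\{\mathbb E(c_1^\alpha)\Gamma(1-\alpha)/\Gamma(1+\alpha)\}^{1/\alpha}S_\alpha&&(\alpha<1).
\end{aligned} \tag{8}
$$

Applying (8) to each worker shows that $1/\min_j\pi_j=O_P(1)$, and that $\pi_j\to\omega_j$ when $\nu_0\ge2$.

From now on, a subscript $j$ on $\ell$, $H$, $H^c$ or $D$ denotes the sum over $\mathcal S_j$.

**Lemma 7.** *The following hold uniformly on $\mathcal N_K$, for each $K$. If $\nu_0>2$, then*

$$N^{-1}H_j=\omega_j\mathcal I+o_P(1),\qquad N^{-1}D_j=\omega_j\mathcal D+o_P(1).$$

*If $\nu_0\le2$, put $\Omega_\perp=\Omega_0-\Omega_0a_0a_0^\top\Omega_0/(a_0^\top\Omega_0a_0)$. Then*

$$
\begin{aligned}
\Lambda^{-1}H_j\Lambda^{-1}&=\mathrm{diag}(\omega_j\mathcal I_\eta,\ \pi_j\Omega_\perp)+o_P(1),\\
\Lambda^{-1}D_j\Lambda^{-1}&=\mathrm{diag}(\omega_j\mathcal D_\eta,\ \pi_j\Omega_0)+o_P(1),
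\end{aligned}
$$

*and $H_j^c$ satisfies the same formula as $D_j$. In both cases, $\Lambda^{-1}\nabla\ell_j=O_P(1)$.*

*Proof.* Let $M_i(\phi)$ be the $\eta\eta$ block of subject $i$'s contribution to $H$ or $H^c$. For each $r>0$ and large $N$, Lemma 5(a) gives

$$
\sup_{\mathcal N_K}\|M_i(\phi)-M_i(\phi_0)\|\le\min\Big\{CG_i^2,\ \sup_{\|\phi-\phi_0\|\le r}\|M_i(\phi)-M_i(\phi_0)\|\Big\}.
$$

The right sides are i.i.d., and their mean tends to zero with $r$. The law of large numbers gives the $\eta\eta$ limits. The expectations are identified by Louis's identity and the complete data information identity. If $\nu_0>2$, Lemma 5(c) makes the same argument valid for all blocks.

Let $\nu_0\le2$, so that $N=o_P(B_N)$. Lemma 5(b) and (2) give, uniformly on $\mathcal N_K$,

$$\bar w_i=\{1+o(1)\}W_i+O(1+\sqrt{W_i}\|V_i\|),$$

and the same holds for $\varrho_i\,\mathrm{var}_\phi(W_i)$. Since $\sum_i\sqrt{W_i}\|V_i\|=O_P(\sqrt{NB_N})=o_P(B_N)$, formula (5) gives the $aa$ limits. Lemma 5(b) also gives $\sum_iw_i^*=O_P(B_N)$. For the mixed block and any $T>0$,

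$$
\sum_iG_i^2\sqrt{w_i^*}\le\sqrt T\sum_iG_i^2+\Big(\sum_iw_i^*\Big)^{1/2}\Big(\sum_iG_i^4\,1\{w_i^*>T\}\Big)^{1/2}.
$$

Divide by $\sqrt{NB_N}$, let $N\to\infty$, and then let $T\to\infty$. This shows that the scaled mixed block is $o_P(1)$.

At $\phi_0$, the $\eta$-score has mean zero and finite variance, so it is $O_P(\sqrt N)$. If $y^\top\Omega_0a_0=0$, then

$$
y^\top\nabla_a\ell_j(\phi_0)=\sum_{i\in\mathcal S_j}\sqrt{W_i}\;y^\top\Omega_0V_i^\top\Sigma_i^{-1}\mathbf 1 .
$$

Given the designs and the $W_i$, this is centered normal with variance $\pi_jB_N\,y^\top\Omega_0y$. Invariance gives $v^\top\nabla\ell_j=0$, so $a_0^\top\nabla_a\ell_j(\phi_0)=O_P(\sqrt N)$. Hence $\Lambda^{-1}\nabla\ell_j(\phi_0)=O_P(1)$, and the Hessian bounds extend this to $\mathcal N_K$. ∎

**Construction of $\hat\vartheta$.** Take $L'=L$ if $\nu_0>2$, and $L'=L_{\Omega_0a_0}$ otherwise. By Lemmas 6 and 7, there is a constant $c_0>0$, independent of $K$, such that with probability tending to one

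$$
\ell(\phi_0+x)-\ell(\phi_0)\le K\|\Lambda^{-1}\nabla\ell(\phi_0)\|-c_0K^2\qquad(x\in L',\ \|\Lambda x\|=K).
$$

So $\ell$ has a local maximizer $\tilde\phi$ on $\phi_0+L'$ with $\Lambda(\tilde\phi-\phi_0)=O_P(1)$ and $\ell(\tilde\phi)\ge\ell(\phi_0)$.

Since $v(\tilde\phi)\notin L'$, invariance makes $\tilde\phi$ and its whole orbit stationary in the expanded model. Along this orbit, $H$ is positive semidefinite with kernel spanned by $v$. Define $\hat\vartheta=g_\lambda\tilde\phi$ with $\lambda=\tilde\nu/\tilde\chi\to1$. It is a consistent strict local maximizer subject to $\chi=\nu$.

The linear map $g_\lambda$ commutes with $\Lambda$. Passing from $\tilde\phi$ to $\hat\vartheta$ multiplies the scores by $g_\lambda^{-1}$, and multiplies $H_j,H_j^c,D_j$ by $g_\lambda^{-1}$ on both sides. Therefore **the conclusions of Lemma 7 hold at $\hat\vartheta$**.

**The grid step.** At every grid point, the density of one subject is bounded uniformly over $\mathcal B$. The true log density is integrable because $\mathbb E\log(1+\|Y_1\|)<\infty$. Fix a grid point $\rho\ne\rho_0$. Monotone convergence, the Kullback–Leibler inequality and the law of large numbers give a ball around $\phi_0$ on which $\sup_\phi\ell(\phi;\rho)<\ell(\phi_0;\rho_0)$, with probability tending to one.

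Hence $\rho_0$ is the unique maximizer of $\ell(\hat\vartheta;\cdot)$ on the grid. By continuity, the grid searches stay at $\rho_0$ while all stored parameters are close to $\hat\vartheta$.

## Appendix C. Proof of the Speed of Convergence

Part (a) of Theorem 3 follows from Lemmas 6 and 7.

For (b), write $x\in L$ as $x=(x_\eta,u\hat a+y)$ with $y^\top\Omega_0a_0=0$. Let $\hat v=v(\hat\vartheta)$ and $\tilde x=x_\eta+u\hat v_\eta$, so that $x+u\hat v=(\tilde x,y)$. We have $H\hat v=0$, and the limit form in Lemma 7 is positive definite on vectors of the type $(\tilde x,y)$. Therefore, uniformly in $x$,

$$
\begin{aligned}
x^\top Hx&=\{1+o_P(1)\}\big\{N\,\tilde x^\top\mathcal I_\eta\tilde x+B_N\,y^\top\Omega_0y\big\},\\
x^\top Dx&=\{1+o_P(1)\}\big\{N\,x_\eta^\top\mathcal D_\eta x_\eta+B_N\,u^2a_0^\top\Omega_0a_0+B_N\,y^\top\Omega_0y\big\}.
\end{aligned}
$$

The condition $x\in L$ is equivalent to $d^\top\tilde x=u\hat\nu$. By the Cauchy–Schwarz inequality,

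$$
\tilde x^\top\mathcal I_\eta\tilde x\ge\frac{u^2\hat\nu^2}{d^\top\mathcal I_\eta^{-1}d}=\{1+o_P(1)\}\,\iota\,u^2a_0^\top\Omega_0a_0 . \tag{9}
$$

The same condition gives $\|x_\eta\|\le O_P(1)\|\tilde x\|$. Combining these bounds,

$$
x^\top Dx\le\Big[O_P(1)+\{1+o_P(1)\}\frac{B_N}{\iota N}\Big]\,x^\top Hx .
$$

Since $B_N/N\to\infty$, we obtain $s_N\ge\{1+o_P(1)\}\,\iota N/B_N$.

For the reverse inequality take $u=1$, $y=0$ and $\tilde x=\hat\nu\,\mathcal I_\eta^{-1}d/(d^\top\mathcal I_\eta^{-1}d)$. This gives equality in (9), with $x_\eta=O_P(1)$. The limit laws now follow from (8). By Lemma 7, the argument is unchanged when $H^c$ replaces $D$. ∎

## Appendix D. Proof of the Rate of Convergence

### D.1 Linearization of the Lagged Updates

Let $L'=L$ for ADECME and $L'=L_h$ for the anchored algorithm. On $\hat\vartheta+L'$, the new iterate is a $C^1$ function of the stored parameters $\phi_1,\dots,\phi_k$. Let $J_j$ be its derivative in $\phi_j$ when all of them equal $\hat\vartheta$.

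Let $Q_j(\cdot\mid\phi)$ be the expected complete data log likelihood of worker $j$. Define $\Phi_j(\phi';\phi)$ block by block, as the gradient of $Q_j(\cdot\mid\phi)$ in that block, with that block taken from $\phi'$ and the others from $\phi$. In the $\beta$ and $a$ blocks, $\Omega$ appears as an outer factor, and we replace this factor by $\hat\Omega$. The ADECME update then solves

$$
x^\top\sum_j\Phi_j(\phi^+;\phi_j)=0\qquad\text{for all }x\in L'. \tag{10}
$$

The anchored update solves (10) with an extra factor $\Omega^+\hat\Omega^{-1}$ in front of the $a$-block of the sum. Stationarity makes $\hat\vartheta$ a fixed point of both updates and makes the sum vanish there. The extra factor therefore does not affect first derivatives.

At the fixed point, $\partial_{\phi'}\Phi_j=-D_j$. Moreover, $\Phi_j(\phi;\phi)$ equals $\nabla\ell_j(\phi)$ apart from the replaced factor. Differentiating (10) gives

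$$
x^\top DJ_jy=x^\top(D_j-H_j+Z_j)y\qquad(x,y\in L'), \tag{11}
$$

where $Z_jy$ has $\beta$-block $-(\nabla_\beta\ell_j)\hat\Psi y_\Omega$, has $a$-block $-y_\Omega\hat\Psi\nabla_a\ell_j$, and is zero elsewhere. We have $\sum_jZ_j=0$, and Lemma 7 gives $\Lambda^{-1}Z_j\Lambda^{-1}=O_P(N^{-1/2})$.

On $L$, the sum $J=\sum_jJ_j$ thus equals $I-D^{-1}H$, and it has a real eigenvector with eigenvalue $1-s_N$. Under a $\gamma$-regular schedule, the linear recursion $x_{t+1}=\sum_jJ_jx_{\tau_j(t)}$ has conditional mean $\gamma Jx_t+(1-\gamma)x_t$ for $t\ge1$. This is the matrix rate stated after Corollary 2.

For ADECME, we claim that there are linear coordinates $x=(u,f)$ on $L$ in which

$$
J_j=\mathrm{diag}\{(1-s_N)\pi_jI,\ T_j\}+\mathcal E_j,\qquad \|\mathcal E_j\|=o_P(1),\qquad\Big\|\sum_j\mathcal E_j(u,0)\Big\|\le o_P(s_N)\|u\|. \tag{12}
$$

*Case $\nu_0>2$.* By (11), $J_j=\pi_jJ_*+o_P(1)$, where $J_*$ is self-adjoint for $\mathcal D$. By Lemma 6(b), its spectrum lies in $(-(1-s_*),1-s_*]$. Use $\mathcal D$-orthonormal coordinates, with $u$ in the top eigenspace. Then $T_j=\pi_jT$ with $\|T\|<1-s_*$. The last condition in (12) holds because $s_N\to s_*>0$.

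*Case $\nu_0\le2$.* Express $\Lambda x$ in bases that are orthonormal for $\mathcal D_\eta$ and $\Omega_0$, and let $u$ be the coordinate along $a_0$. By (11) and Lemmas 6(a) and 7,

$$J_j=\mathrm{diag}(\pi_j,\ \omega_jT)+o_P(1)$$

for a fixed $T$ with $\|T\|<1$. Since $s_N\to0$, a unit eigenvector of $J$ for $1-s_N$ has $f$-component $o_P(1)$. Take it, with the appropriate sign, as the first basis vector. This change of basis is $I+o_P(1)$. It gives (12) with $T_j=\omega_jT$ and $\sum_j\mathcal E_j(u,0)=0$.

### D.2 The Scalar Recursion and Proof of Corollary 2

If $t_m\le t<t_{m+1}$, then $e(t+1)=m+1$ and $e(\tau_j(t))\ge m$. By induction, $\xi_t(\sigma)$ is a convex combination of powers $(1-\sigma)^n$ with $e(t)\le n\le t$, and the weights do not depend on $\sigma$. This proves the first claim of Corollary 2. When $(1+\epsilon)s<1$, it also gives

$$
(1+\epsilon s)^{e(t)}\xi_t(s)\le\xi_t((1-\epsilon)s),\qquad(1-\epsilon s)^{e(t)}\xi_t(s)\ge\xi_t((1+\epsilon)s). \tag{13}
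$$

For a $\gamma$-regular schedule and $t\ge1$, the conditional mean of $\xi_{t+1}$ is

$$\gamma(1-\sigma)\xi_t+(1-\gamma)\xi_t=(1-\gamma\sigma)\xi_t.$$

Taking expectations in Theorem 1 completes the proof of the corollary.

We need one further estimate. Write $\xi_t=\xi_t(s_N)$ and $\pi_*=\min_j\pi_j$. Induction shows that $\xi_t$ is nonincreasing. Let $\theta$ solve $\theta=(1-s_N)\{\pi_*+(1-\pi_*)\theta\}$, so that

$$\theta^{-1}=1+\frac{s_N}{\pi_*(1-s_N)}.$$

For $t_m\le t<t_{m+1}$, some worker keeps a stored value that is at least $\xi_{t_m}$. Induction within the round gives $\xi_{t+1}\ge\theta\xi_{t_m}$. Stored values date from the current or the previous round. Hence, uniformly in $t$ and the schedule,

$$
1\le\lambda_j(t):=\xi_{\tau_j(t)}/\xi_{t+1}\le\theta^{-2}=1+O_P(s_N). \tag{14}
$$

### D.3 Perturbed Asynchronous Averaging

When $\nu_0\le2$, the errors $\mathcal E_j$ may be much larger than $s_N$, and they act during rounds of unbounded length. The next lemma controls their effect. For a sequence $(u_t,f_t)$, put

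$$
M_t=\max_j\|u_{\tau_j(t)}\|,\qquad F_t=\max_j\|f_{\tau_j(t)}\|,\qquad P_t=F_t+\max_{j,j'}\|u_{\tau_j(t)}-u_{\tau_{j'}(t)}\|.
$$

**Lemma 8.** *Let $\kappa,\epsilon,s\in(0,1)$ and $\zeta=\epsilon\kappa^2/30$. Suppose that weights $p_j(t)\ge\kappa$ sum to one and that*

$$
\begin{aligned}
\Big\|u_{t+1}-\sum_jp_j(t)u_{\tau_j(t)}\Big\|&\le\zeta(P_t+sM_t),\\
\|f_{t+1}\|&\le(1-\kappa)F_t+\zeta(P_t+sM_t).
\end{aligned} \tag{15}
$$

*Then*

$$\|u_t\|+\|f_t\|\le2\max(\|u_0\|,\|f_0\|/s)\,(1+\epsilon s)^{e(t)}.$$

*If $\|f_0\|\le s\|u_0\|$, then also $\|u_t\|\ge\|u_0\|(1-\epsilon s)^{e(t)}$. The conclusions at time $t$ use (15) only at earlier times.*

*Proof.* Fix a round $t_m\le t<t_{m+1}$. Some worker keeps the same stored value $u^*$ throughout it. Let $\mathcal K_m$ be the convex hull of the $u$-values stored at time $t_m$, and let

$$\mathcal K'=\kappa u^*+(1-\kappa)\mathcal K_m\subseteq\mathcal K_m.$$

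Suppose that $M_{t_m}\le2z$ and $P_{t_m}\le sz$ for some $z$, and put $r=\epsilon\kappa sz/6$. We claim that throughout the round

$$
\mathrm{dist}(u_{t+1},\mathcal K')\le r,\qquad\|f_{t+1}\|\le(1-\kappa)F_{t_m}+r. \tag{16}
$$

If (16) holds at the earlier times of the round, then $P_t\le sz+3r\le2sz$ and $M_t\le3z$. The error term in (15) is then at most $5\zeta sz=\kappa r$. The weighted average in (15) equals $\kappa u^*$ plus $1-\kappa$ times a point within $r$ of $\mathcal K_m$, so it lies within $(1-\kappa)r$ of $\mathcal K'$. Also $F_t\le F_{t_m}+r$. This proves (16) by induction.

At time $t_{m+1}$, every stored value has been produced during this round. Therefore

$$
P_{t_{m+1}}\le(1-\kappa)P_{t_m}+3r\le(1-\kappa/2)sz. \tag{17}
$$

For the upper bound, take $z=z_m=(1+\epsilon s)^m\max(\|u_0\|,\|f_0\|/s)$. By (16) and (17), the inequalities $M_{t_m}\le z_m$ and $P_{t_m}\le sz_m$ pass from $m$ to $m+1$. Moreover, both components of every new value have norm at most $z_{m+1}$.

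For the lower bound, take $z=z_m=\mathrm{dist}(0,\mathcal K_m)$. If $P_{t_m}\le sz_m$, then $M_{t_m}\le2z_m$. By (16), all convex combinations of the new $u$-values have norm at least $(1-\epsilon\kappa s/6)z_m$. In particular $z_{m+1}\ge(1-\kappa/2)z_m$, so (17) gives $P_{t_{m+1}}\le sz_{m+1}$. Induction on $m$ completes the proof. ∎

### D.4 Proof of Theorem 1

Let $x_t$ be $\vartheta^{(t)}-\hat\vartheta$ in the coordinates of (12), and put $y_t=x_t/\xi_t=(u_t,f_t)$. Then

$$
y_{t+1}=\sum_j\lambda_j(t)J_jy_{\tau_j(t)}+\text{remainder}.
$$

We verify (15) with $s=s_N$ and $p_j(t)=(1-s_N)\pi_j\lambda_j(t)$.

*Weights.* By (4) they sum to one, and by (14) they are at least $(1-s_N)\pi_*$.

*Contraction of $f$.* If $\nu_0>2$, then $\sum_j\lambda_j(t)\|T_j\|=\|T\|/(1-s_N)$. If $\nu_0\le2$, this sum is $\|T\|+o_P(1)$ by (14). In both cases the limit is below one.

Since $1/\pi_*=O_P(1)$, we can choose a fixed $\kappa>0$ such that $p_j(t)\ge\kappa$ and $\sum_j\lambda_j(t)\|T_j\|\le1-\kappa$, with limiting probability as close to one as desired.

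*Matrix errors.* With $\bar y=(u_{\tau_1(t)},0)$,

$$
\sum_j\lambda_j\mathcal E_jy_{\tau_j(t)}=\sum_j\lambda_j\mathcal E_j(y_{\tau_j(t)}-\bar y)+\sum_j(\lambda_j-1)\mathcal E_j\bar y+\sum_j\mathcal E_j\bar y .
$$

By (12) and (14), this has norm at most $o_P(1)(P_t+s_NM_t)$, uniformly in $t$ and the schedule.

*Remainder.* Fix the data. By differentiability and (14), there is a ball around $\hat\vartheta$, independent of the schedule, such that the remainder has norm at most $\tfrac12\zeta s_N(M_t+F_t)$ while the stored iterates lie in it. Shrink the ball so that the grid searches stay at $\rho_0$.

Thus (15) holds as long as the stored iterates lie in this ball. Lemma 8 and (13) give

$$
\|x_t\|\le\frac{2}{s_N}\,\xi_t((1-\epsilon)s_N)\,\|x_0\|.
$$

If $\|x_0\|$ is small, this bound keeps all iterates in the ball, by induction on $t$. The upper bound follows.

On the open cone $\|f_0\|<s_N\|u_0\|$, the lower bound follows from the second part of Lemma 8 and (13).

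Finally, consider a convergent run in which every worker reports infinitely often. All its stored iterates eventually lie in the ball. Starting the induction of Lemma 8 at a later round gives the upper bound for this run. ∎

### D.5 Proof of Theorem 4

Applying $g_\lambda$ to the stored parameters changes $(\bar w_i,b_i,l_i)$ to $(\lambda\bar w_i,\,b_i/\lambda,\,l_i+\log\lambda)$. Substitution in Section 3.2 shows that the anchored run started at $g_\lambda\phi^{(0)}$ is $g_\lambda\phi^{(t)}$, and it reports the same estimates. Taking $\lambda=h^\top a^{(0)}/h^\top\hat a$, we may assume that the run lies in $\hat\vartheta+L_h$. This normalization and the reporting map are locally Lipschitz, so it suffices to bound $x_t=\phi^{(t)}-\hat\vartheta$.

Let $\nu_0\le2$. By (11) and Lemma 7,

$$\Lambda J_j\Lambda^{-1}=\mathrm{diag}(\omega_jJ^\eta,\ \pi_jJ^a)+o_P(1)\qquad\text{on }L_h.$$

In the norms given by $\mathcal D_\eta$ and $\Omega_0$, we have $\|J^\eta\|=1-\lambda_{\min}(\mathcal D_\eta^{-1}\mathcal I_\eta)$ and

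$$
\|J^a\|=\max_{0\ne y\perp h}\frac{(y^\top\Omega_0a_0)^2}{(y^\top\Omega_0y)(a_0^\top\Omega_0a_0)}=1-\frac{(h^\top a_0)^2}{(h^\top\Psi_0h)(a_0^\top\Omega_0a_0)}.
$$

For $p=1$ the second block is absent. Both norms are at most $1-s_h$, and $s_h>0$ by Lemma 6(a).

Let $\alpha_t$ and $\alpha'_t$ be the norms of the two blocks of $\Lambda x_t$, and let $m_t$ be the largest such norm among the iterates stored at time $t$. Fix $\zeta>0$. With probability tending to one, in a small enough neighborhood of $\hat\vartheta$,

$$
\alpha_{t+1}\le(1-s_h)\sum_j\omega_j\alpha_{\tau_j(t)}+\zeta m_t,\qquad
\alpha'_{t+1}\le(1-s_h)\sum_j\pi_j\alpha'_{\tau_j(t)}+\zeta m_t .
$$

Put $r=1-(1-\epsilon)s_h$. For small $\zeta$, both right sides are at most $rm_t$. The iterates therefore stay in the neighborhood, and induction gives $\max(\alpha_t,\alpha'_t)\le r^{e(t)}m_0$.

For the bound in expectation, define

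$$\mathcal V_t=\sum_j\big(\omega_j\alpha_{\tau_j(t)}+\pi_j\alpha'_{\tau_j(t)}\big).$$

Since $m_t\le O_P(1)\mathcal V_t$ and $\zeta$ is arbitrary, we may also assume $\alpha_{t+1}+\alpha'_{t+1}\le r\mathcal V_t$. Under a $\gamma$-regular schedule,

$$
\mathbb E(\mathcal V_{t+1}\mid\text{past})=(1-\gamma)\mathcal V_t+\gamma(\alpha_{t+1}+\alpha'_{t+1})\le\{1-\gamma(1-r)\}\mathcal V_t ,
$$

which proves the second bound.

If $\nu_0>2$, then $J_j=\omega_jJ_*+o_P(1)$ on $L_h$. Lemma 6(b) gives $s_h>0$ and $\|J_*\|=1-s_h$ in the $\mathcal D$-norm. The same argument then applies with a single block. ∎
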